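\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\calclayout

\newtheorem{assumption}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\def\EE{\mathbb E}
\def\RR{\mathbb R}
\def\ZZZ{\mathbf Z}
\def\cK{\mathcal K}
\def\cA{\mathcal A}
\def\cB{\mathcal B}
\def\cM{\mathcal M}
\def\cL{\mathcal L}
\def\cT{\mathcal T}
\def\eps{\varepsilon}

\title{Convexity preserving disturbance sampling in dynamic programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
  Approximate value iteration under convexity replaces the random
  disturbance by finitely many scenarios with fixed weights, and
  assumes that the sampled transition operator preserves convexity as
  the true one does. This paper determines when convergent samplings
  of this kind exist. For a scalar state, they exist exactly when call
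  prices are jointly convex in the state and the strike. In any
  dimension, on a bounded state space or on $\RR^d$, they exist exactly
  when the dynamics can be written so that the Hessian of every
  expected convex function dominates its Gauss--Newton part.
  Preservation of joint convexity is always necessary, and it is
  sufficient only in dimension one. Bayesian learning and a Gaussian
  ARCH model are among the dynamics that preserve convexity but admit
  no such sampling.
\end{abstract}

\maketitle

\noindent\textbf{Keywords.} Convexity, Disturbance sampling, Markov
decision processes, Quantization, Value iteration

\section{Introduction}

Many Markov decision processes have convex value functions, and
numerical methods that exploit this need every approximation step to
keep convexity. This paper concerns the step that discretizes the
noise. When the state moves by $Z_{t+1}=f(W_{t+1},Z_t)$, the transition
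operator $\cK v(z)=\EE\,v(f(W,z))$ is replaced by
\begin{equation}\label{sampling}
  \cA v(z)=\sum_{k=1}^n\rho_k\,v(f_k(z)),
\end{equation}
where $f_k=f(w_k,\cdot)$ and the weights do not depend on the state.
Yee \cite[Assumptions 2 and 4]{yee} supposes that $\cK$ maps convex
functions to convex functions and, as a natural companion, that the
operators \eqref{sampling} do too. The same is done for finite
horizons in \cite{yee_finite}. Both assumptions hold when $f$ is affine
in $z$, but the first holds much more widely. Can the second always be
met, if the scenarios $f_k$ may be any continuous maps at all?

It cannot. On $(-1,1)$, let the next state have density
$x\mapsto(1+zx)/2$. Then $\cK v$ is affine for every $v$, and the
conditional variance $1/3-z^2/9$ is strictly concave. It turns out that
the conditional variance is convex under every convexity preserving
operator of the form \eqref{sampling}. The main contribution of this
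paper is to identify the transition operators that can be approximated.
\begin{itemize}
\item They must preserve convexity jointly with any additional
  variable (Theorem \ref{thmJoint}). For a scalar state this is
  sufficient, and it can be tested on call payoffs (Theorem
  \ref{thmScalar}).
\item On a bounded state space or on $\RR^d$, they are exactly those
  with a representation $f$ that satisfies
  $$
  D^2\cK v\succeq\EE\big[(D_zf)^{\top}D^2v(f)\,D_zf\big]
  \quad\text{for all convex }v,
  $$
  in the sense of distributions (Theorems \ref{thmNecessary} and
  \ref{thmSufficient}). Preservation of convexity asks only for
  $D^2\cK v\succeq0$.
\item In every dimension $d\geq2$, this condition is strictly stronger
  than preservation of joint convexity (Theorem \ref{thmPlane}).
\end{itemize}

The question does not appear to have been considered before. Convexity
preserving kernels, and stronger sample path notions, are studied under
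the name of stochastic convexity in \cite{shaked}. Scalar martingale
diffusions preserve convexity \cite{elkaroui,hobson,backhoff}, while
Jourdain and Pag\`es \cite{jp_sde} show that convex functions of two
dates essentially require a convex volatility. Ekstr\"om and Tysk
\cite[Section 6]{ekstrom} obtain extra restrictions on convexity
preserving jump diffusions with finitely many jump sizes, which is in
the spirit of Theorem \ref{thmJoint}. The closest work on
discretization preserves the convex order between given distributions
\cite{baker,jp_arch,massa}, and the scalar construction below is
Baker's quantile averaging \cite{baker}. A related difficulty in lifting
a family of measures with several parameters to a random field was
found by Lavenant \cite{lavenant} for the Dirichlet energy.

Section \ref{secSetting} gives the definitions and Section
\ref{secSampling} derives the properties of a single convex sampling.
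Section \ref{secScalar} settles the scalar case, and Section
\ref{secGeneral} proves the characterization in any dimension. Examples
are worked out in Section \ref{secExamples}, and Section
\ref{secFinal} records what is left open.

\section{Problem setting}\label{secSetting}

The action and the discrete state component in \cite{yee} play no role
in the question and are suppressed. Let $\ZZZ\subseteq\RR^d$ be open
and convex. Let $\mu_z$ be the law on $\ZZZ$ of the next state given
$z\in\ZZZ$, and write $\cK v(z)=\int v\,\mathrm d\mu_z$. Directional
derivatives are denoted by $\partial_\xi$, and
$M[\zeta]=\zeta^\top M\zeta$ for a matrix $M$.

\begin{assumption}\label{assConvex}
  Each $\mu_z$ has a finite second moment, and $\cK v$ is convex on
  $\ZZZ$ for every convex Lipschitz function $v:\RR^d\to\RR$.
\end{assumption}

This is assumed throughout. By monotone convergence it extends to all
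integrable convex functions on $\ZZZ$. Applied to linear functions, it
shows that the mean $m(z)$ of $\mu_z$ is affine. Put
$$
b(x)=\sqrt{1+|x|^2}.
$$
If $\psi\in C^2_c(\RR^d)$, then $\psi+cb$ is convex for large $c$.
Hence $\cK b$ and $\cK\psi$ are continuous, and so $z\mapsto\mu_z$ is
continuous in the Wasserstein distance $W_1$.

\begin{defn}\label{defSampling}
  A \emph{sampling} is an operator \eqref{sampling} with positive
  weights $\rho_k$ summing to one and continuous \emph{scenarios}
  $f_k:\ZZZ\to\ZZZ$. It is \emph{convex} if it satisfies Assumption
  \ref{assConvex}. The operator $\cK$ is \emph{convexly samplable} if
  there are convex samplings $\cK^{(n)}$ such that
  $\cK^{(n)}v(z)\to\cK v(z)$ for all $z\in\ZZZ$ and all Lipschitz $v$.
\end{defn}

The scenarios need not come from a prescribed transition function. The
negative results below therefore do not depend on how the model is
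written or on the rule used to pick the scenarios.

\begin{defn}
  The operator $\cK$ \emph{preserves joint convexity} if
  $(z,s)\mapsto\int v(x,s)\,\mu_z(\mathrm dx)$ is convex for every $l$
  and every convex Lipschitz function $v:\RR^d\times\RR^l\to\RR$.
\end{defn}

This also extends to integrable convex functions. Taking
$v(x,s)=|x-s|^2$ and $s=m(z)$ shows that the conditional variance is
then convex in $z$.

\begin{defn}
  A \emph{representation} of $\cK$ is a measurable random field
  $F:\Omega\times\ZZZ\to\RR^d$ that belongs to $L^2(\Omega;H^1(O))$ for
  every open $O\Subset\ZZZ$, such that $F(z)$ has law $\mu_z$ for
  almost every $z$. It is \emph{admissible} if
  \begin{equation}\label{adm}
    \EE\int_\ZZZ D^2v(F)[\partial_\xi F]\,\varphi\,\mathrm dz
    \leq\int_\ZZZ\cK v\;\partial_\xi^2\varphi\,\mathrm dz
  \end{equation}
  for all $\xi\in\RR^d$, all nonnegative $\varphi\in C_c^\infty(\ZZZ)$
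  and all convex Lipschitz $v\in C^2(\RR^d)$.
\end{defn}

For a smooth model $F=f(W,\cdot)$ in which one may differentiate under
the expectation,
\begin{equation}\label{chain}
  \partial_\xi^2\cK v
  =\EE\,D^2v(F)[\partial_\xi F]+\EE\,\nabla v(F)\cdot\partial_\xi^2F .
\end{equation}
The first term, the Gauss--Newton part, is nonnegative. Assumption
\ref{assConvex} says that the sum is nonnegative, and admissibility
says that the second term is nonnegative by itself.

Inequality \eqref{adm} passes to quadratic functions. For a matrix $P$,
the functions $2j^2(b(Px/j)-1)$ increase to $|Px|^2$ as $j\to\infty$,
and their Hessians converge pointwise. Fatou's lemma and dominated
convergence give
\begin{equation}\label{admQuad}
  2\,\EE\int_\ZZZ|P\partial_\xi F|^2\varphi\,\mathrm dz
  \leq\int_\ZZZ\cK(|P\cdot|^2)\,\partial_\xi^2\varphi\,\mathrm dz .
\end{equation}

Finally, if $X$ is an integrable real random variable with quantile
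function $q$, the formula of Rockafellar and Uryasev \cite{uryasev}
reads
\begin{equation}\label{RU}
  \int_{1-t}^1q(u)\,\mathrm du
  =\inf_{s\in\RR}\big\{ts+\EE(X-s)^+\big\},\qquad 0\leq t\leq1 .
\end{equation}

\section{Convex samplings}\label{secSampling}

A sampling cannot transfer a small amount of mass between its atoms.
Near a given state, a convex function can therefore be replaced by its
tangents at those atoms. Both results in this section rest on this
observation.

\begin{theorem}\label{thmJoint}
  Every convex sampling preserves joint convexity, and hence so does
  every convexly samplable operator. This remains true if the scenarios
  are not required to be continuous.
\end{theorem}
\begin{proof}
  Let $\cA$ be a convex sampling with laws $\nu_z$, and let $v(x,s)$ be
  convex and Lipschitz. After adding $\eps b(x)$, it may be assumed
  strictly convex in $x$. The function
  $G(z,s)=\int v(x,s)\,\nu_z(\mathrm dx)$ is continuous, because
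  $z\mapsto\nu_z$ is continuous in $W_1$.

  Fix $(z_0,s_0)$. Let $x_1,\dots,x_J$ be the distinct atoms of
  $\nu_{z_0}$, with masses $\pi_1,\dots,\pi_J$. Let
  $\ell_j(x)+c_j\cdot(s-s_0)$ be an affine function supporting $v$ at
  $(x_j,s_0)$, and put $u=\max_j\ell_j$. By strict convexity, there are
  disjoint open sets $N_j\ni x_j$ with $u=\ell_j$ on $N_j$.

  Weak continuity gives $\liminf_{z\to z_0}\nu_z(N_j)\geq\pi_j$. Each
  $\nu_z(N_j)$ is a sum of some of the weights, so it has only finitely
  many possible values. Since $\sum_j\pi_j=1$, it follows that
  $\nu_z(N_j)=\pi_j$ for all $z$ near $z_0$. For such $z$,
  $$
  G(z,s)\geq\cA u(z)+\sum_j\pi_j\,c_j\cdot(s-s_0),
  $$
  with equality at $(z_0,s_0)$. The right side is convex. Thus $G$
  satisfies the midpoint inequality on all sufficiently short segments
  centred at any given point.

  This forces $G$ to be convex. Otherwise $G$ minus one of its chords
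  has a positive maximum on a segment, and the midpoint inequality
  fails at the last point where the maximum is attained. Convexity
  passes to pointwise limits, which completes the proof.
\end{proof}

\begin{lemma}\label{lemFinite}
  The scenarios of a convex sampling $\cA$ are locally Lipschitz. The
  field that equals $f_k$ with probability $\rho_k$ is an admissible
  representation of $\cA$.
\end{lemma}
\begin{proof}
  Fix one coordinate of the next state, and let $I_t(z)$ be the
  quantity \eqref{RU} for this coordinate under $\cA$. By Theorem
  \ref{thmJoint} and partial minimization, $I_t$ is convex. Let
  $0=t_0<\dots<t_J=1$ list the sums of all subsets of the weights. For
  every $z$, the quantile function is constant on each interval
  $(1-t_j,1-t_{j-1})$. The chosen coordinate of $f_k$ is therefore a
  continuous selection from the finitely many locally Lipschitz
  functions $(I_{t_j}-I_{t_{j-1}})/(t_j-t_{j-1})$. Near any point, such
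  a selection uses only functions that agree with it at that point. Its
  pointwise Lipschitz constant is thus locally bounded, and so it is
  locally Lipschitz.

  In \eqref{adm}, it may again be assumed that $v$ is strictly convex.
  Let $z$ be a point at which all scenarios are differentiable, and let
  $u$ be the maximum of the tangents of $v$ at the points $f_k(z)$.
  Near $f_k(z)$, the function $u$ is the tangent at that point. Hence
  $$
  \cA(v-u)(z+t\xi)
  =\frac{t^2}{2}\sum_k\rho_kD^2v(f_k(z))[\partial_\xi f_k(z)]+o(t^2).
  $$
  As $\cA u$ is convex, almost every $z$ satisfies
  $$
  \liminf_{t\to0}\frac{\cA v(z+t\xi)-2\cA v(z)+\cA v(z-t\xi)}{t^2}
  \geq\sum_k\rho_kD^2v(f_k(z))[\partial_\xi f_k(z)].
  $$
  The quotients are nonnegative, and their integrals against $\varphi$
  converge to $\int\cA v\,\partial^2_\xi\varphi$. Fatou's lemma gives
  \eqref{adm}.
\end{proof}

\section{Scalar states}\label{secScalar}

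In this section $\ZZZ$ is any open interval. Let $q_z$ be the quantile
function of $\mu_z$ and put $I_t(z)=\int_{1-t}^1q_z(u)\,\mathrm du$. A
partition $0=t_0<\dots<t_n=1$ defines weights and scenarios by
\begin{equation}\label{quantile}
  \rho_k=t_k-t_{k-1},\qquad
  f_k(z)=\frac{I_{t_k}(z)-I_{t_{k-1}}(z)}{\rho_k}\in\ZZZ .
\end{equation}
These are local averages of the next state, whereas \cite{yee} takes
local averages of the disturbance.

\begin{theorem}\label{thmScalar}
  For $d=1$, the following are equivalent.
  \begin{enumerate}
  \item[(a)] $\cK$ is convexly samplable.
  \item[(b)] $\cK$ preserves joint convexity.
  \item[(c)] The call price $\int(x-s)^+\mu_z(\mathrm dx)$ is convex in
    $(z,s)\in\ZZZ\times\RR$.
  \item[(d)] For every partition, \eqref{quantile} is a convex sampling.
  \end{enumerate}
\end{theorem}
\begin{proof}
  Theorem \ref{thmJoint} shows that (a) implies (b), and (c) is a
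  special case of (b).

  Assume (c). By \eqref{RU}, every $I_t$ is convex, so the scenarios
  \eqref{quantile} are continuous. Also $I_0=0$, and $I_1=m$ is affine.
  Fix a convex $v$ and a point $z_0$, and let $p_k$ be the right
  derivative of $v$ at $f_k(z_0)$. Then $p_1\geq\dots\geq p_n$. Bounding
  $v$ below by its tangents and summing by parts gives a constant $c$
  such that
  $$
  \sum_k\rho_kv(f_k(z))
  \geq c+\sum_{k<n}(p_k-p_{k+1})I_{t_k}(z)+p_nI_1(z)
  $$
  for all $z$, with equality at $z_0$. The left side is thus a supremum
  of convex functions, and (d) holds.

  As the mesh of the partition tends to zero, the local averages of
  $q_z$ converge to $q_z$ in $L^1(0,1)$. So (d) implies (a).
\end{proof}

These samplings also give monotone lower bounds, by the argument
familiar from \cite{hernandez,yee}. Suppose that finitely many actions
each satisfy (c) and have bounded convex rewards. Let $\cT$ be the
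discounted Bellman operator, with fixed point $v^*$. Take nested
partitions with mesh tending to zero, and let $\cT^{(n)}$ and $v^{(n)}$
be the sampled operators and their fixed points. By (d), each $v^{(n)}$
is convex. Jensen's inequality and the convergence above give
$\cT^{(n)}v\uparrow\cT v$ for bounded convex $v$, so $v^{(n)}$ increases
to some $\bar v\leq v^*$. Letting $n\to\infty$ and then $j\to\infty$ in
$\bar v\geq\cT^{(n)}v^{(j)}$ gives $\bar v\geq\cT\bar v$. Hence
$\bar v=v^*$.

\section{States of any dimension}\label{secGeneral}

The two theorems in this section show that, when $\ZZZ$ is bounded or
equal to $\RR^d$, the operator $\cK$ is convexly samplable if and only
if it has an admissible representation.

\subsection{Necessity}

\begin{theorem}\label{thmNecessary}
  On any open convex $\ZZZ$, a convexly samplable operator has an
  admissible representation.
\end{theorem}
\begin{proof}
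  Let $F_n$ be the representation of $\cK^{(n)}$ from Lemma
  \ref{lemFinite}. For convex Lipschitz $v$, the convex functions
  $\cK^{(n)}v$ converge to $\cK v$ uniformly on compact sets
  \cite[Theorem 10.8]{rockafellar}. So the right sides of \eqref{adm}
  converge.

  The map $\nabla b$ is a diffeomorphism from $\RR^d$ onto the open unit
  ball. Put $G_n=\nabla b(F_n)$. Since $0\prec D^2b\preceq I$,
  $$
  |\partial_\xi G_n|^2\leq D^2b(F_n)[\partial_\xi F_n].
  $$
  By \eqref{adm} with $v=b$, the sequence $G_n$ is bounded in
  $L^2(\Omega;H^1(O))$ for every $O\Subset\ZZZ$. By Rellich's theorem,
  its laws are tight on $L^2_{\rm loc}(\ZZZ;\RR^d)$. Use Skorokhod's
  representation, the bound $|G_n|\leq1$, and subsequences. It may then
  be assumed that $G_n\to G$ almost everywhere on $\Omega\times\ZZZ$,
  and that $DG_n\to DG$ weakly in every $L^2(\Omega\times O)$.

  For almost every $z$, the law of $G(z)$ is the image of $\mu_z$ under
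  $\nabla b$. Hence $F=(\nabla b)^{-1}(G)$ is defined almost everywhere,
  has the required laws, and is the almost everywhere limit of $F_n$.
  For now, define $DF=D^2b(F)^{-1}DG$.

  Let $\chi:\RR^d\to[0,1]$ be continuous with compact support, and put
  $M=\chi\,(D^2v)^{1/2}(D^2b)^{-1}$. This matrix function is bounded and
  continuous, so $M(F_n)\partial_\xi G_n\to M(F)\partial_\xi G$ weakly
  in $L^2(\Omega\times O)$. Weak lower semicontinuity of the norm gives
  $$
  \EE\int\chi(F)^2D^2v(F)[DF\,\xi]\,\varphi
  \leq\liminf_{n\to\infty}\EE\int D^2v(F_n)[\partial_\xi F_n]\,\varphi
  \leq\int\cK v\,\partial^2_\xi\varphi .
  $$
  Letting $\chi\uparrow1$ proves \eqref{adm}. Then \eqref{admQuad} shows
  that $DF\in L^2(\Omega\times O)$.

  It remains to see that $DF$ is the weak derivative of $F$. Take $\chi$
  smooth and equal to one near zero. The field $\chi(F/j)F$ is a smooth
  compactly supported function of $G$. By the chain rule and dominated
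  convergence, it and its derivative converge to $F$ and $DF$ in
  $L^2(\Omega\times O)$ as $j\to\infty$.
\end{proof}

\subsection{Sufficiency}

An admissible representation is first discretized so that the last term
of \eqref{chain} is only slightly negative. The deficit is then covered
by a few scenarios of small weight that surround all the others.

\begin{lemma}\label{lemAlmost}
  Suppose $\cK$ has an admissible representation. Let $Q\subset\ZZZ$ be
  compact and let $\eps>0$. There are finitely many positive weights
  $\rho_k$ summing to one and maps $f_k$, smooth near $Q$ and with values
  within distance $\eps$ of $\ZZZ$, such that $\sum_k\rho_kf_k$ is
  affine and the following hold for $z\in Q$.
  \begin{enumerate}
  \item[(i)] $W_1\big(\sum_k\rho_k\delta_{f_k(z)},\mu_z\big)\leq\eps$.
  \item[(ii)] If $|\xi|=1$, $v:\RR^d\to\RR$ is convex, and $p_k$ is a
    subgradient of $v$ at $f_k(z)$ for each $k$, then
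    $$
    \sum_k\rho_k\,p_k\cdot\partial_\xi^2f_k(z)\geq-\eps\max_k|p_k|.
    $$
  \end{enumerate}
\end{lemma}
\begin{proof}
  In (ii), $v$ can be replaced by the maximum of its supporting planes
  with slopes $p_k$, and then rescaled. It is therefore enough to prove
  the lower bound $-\eps$ for convex $1$-Lipschitz $v$ with $v(0)=0$.

  1) Let $F$ be admissible. Choose $\eta>0$ so that the open
  $2\eta$-neighbourhood $O$ of $Q$ satisfies $O\Subset\ZZZ$, and so that
  $$
  \eta+W_1(\mu_{z+y},\mu_z)\leq\eps/3
  \qquad\text{for }z\in Q,\ |y|\leq\eta .
  $$
  Let $\varphi$ be a smooth even probability density supported in
  $\{|y|\leq\eta\}$. Let $U,U'$ have density $\varphi$, with $F,U,U'$
  independent. Put $\tilde v=v*\varphi$. For $H\in L^2(\Omega;H^1(O))$,
  define
  \begin{multline*}
    \Gamma(H;v,z,\xi)=\EE\int\tilde v(H(z+y))\,
    \partial_\xi^2\varphi(y)\,\mathrm dy\\
    -\EE\int D^2\tilde v(H(z+y))[\partial_\xi H(z+y)]\,
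    \varphi(y)\,\mathrm dy .
  \end{multline*}
  Admissibility gives $\Gamma(F;v,z,\xi)\geq0$. The first three
  derivatives of $\tilde v$ are bounded independently of $v$. So the
  difference between the values of $\Gamma$ at $H$ and at $F$ is at most
  $$
  C\,\EE\int_O\Big(|H-F|+\min(1,|H-F|)|DF|^2
  +|DH-DF|\,(|DH|+|DF|)\Big),
  $$
  with $C$ independent of $v,z,\xi$. This tends to zero as $H\to F$ in
  $L^2(\Omega;H^1(O))$.

  2) Take the conditional expectation of $F$ given a finite
  sub-$\sigma$-algebra of $\sigma(F)$, and mollify it in $z$ with an even
  kernel. The resulting field $H$ has finitely many realizations. They
  are smooth near $\overline O$, take values in $\overline\ZZZ$, and
  satisfy $\EE H=m$. Such fields approximate $F$ in
  $L^2(\Omega;H^1(O))$. Fix one for which
  $\Gamma(H;v,z,\xi)\geq-\eps/2$ for all $v,z,\xi$, and for which the
  law of $H(z+U)+U'$ is within $2\eps/3$ of $\mu_z$ for all $z\in Q$.
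  Integration by parts and the chain rule give
  \begin{equation}\label{gamma}
    \Gamma(H;v,z,\xi)
    =\EE\,\nabla v\big(H(z+U)+U'\big)\cdot\partial_\xi^2H(z+U).
  \end{equation}
  The gradient exists almost surely because $U'$ has a density.

  3) Let $U_N,U_N'$ be finitely valued functions of $U,U'$, bounded by
  $\eta$, that converge uniformly to $U,U'$. Let the $f_k$ be the
  realizations of
  $$
  z\mapsto H(z+U_N)+U'_N,
  $$
  and let the $\rho_k$ be their probabilities. The mean is affine, and
  (i) holds for large $N$.

  Suppose the bound $-\eps$ fails for infinitely many $N$, with data
  $v_N,z_N,\xi_N$. Along a subsequence, $v_N\to v$ locally uniformly,
  $z_N\to z$ and $\xi_N\to\xi$. Almost surely, $v$ is differentiable at
  $X=H(z+U)+U'$. When this is so, any subgradients of $v_N$ at points
  converging to $X$ converge to $\nabla v(X)$
  \cite[Theorem 24.5]{rockafellar}. By bounded convergence and
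  \eqref{gamma}, the failing sums and the numbers
  $\Gamma(H;v_N,z_N,\xi_N)$ have the same limit. The former are below
  $-\eps$ and the latter are at least $-\eps/2$, a contradiction.
\end{proof}

\begin{theorem}\label{thmSufficient}
  Let $\ZZZ$ be bounded or equal to $\RR^d$. If $\cK$ has an admissible
  representation, then it is convexly samplable.
\end{theorem}
\begin{proof}
  For a sampling $\cA$ with $C^2$ scenarios, a smooth convex $v$, a
  point $z$ and a unit vector $\xi$, write
  $$
  \Phi(\cA)=\sum_k\rho_k\nabla v(f_k(z))\cdot\partial_\xi^2f_k(z).
  $$
  By \eqref{chain}, $\cA$ is convex if $\Phi(\cA)\geq0$ for all such
  data. If the mean of $\cA$ is affine, then $\Phi(\cA)$ is unchanged
  when an affine function is added to $v$. Note also that if $v\geq0$
  and the convex hull of the points $y_j$ contains the ball of radius
  $\varrho$ about $x$, then
  \begin{equation}\label{gradient}
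    \varrho\,|\nabla v(x)|\leq\max_jv(y_j).
  \end{equation}

  1) Let $\ZZZ$ be bounded, with $0\in\ZZZ$. Fix $\lambda\in(0,1)$, put
  $Q=\lambda\overline\ZZZ$, and fix a compact neighbourhood
  $Y\subset\ZZZ$ of $Q$. Apply Lemma \ref{lemAlmost}, and let $\cB$ have
  weights $\rho_k$ and scenarios $\lambda f_k(\lambda z)$. For small
  $\eps$, these take values in $Y$. Normalize $v$ so that $v\geq v(0)=0$,
  and put $L=\max_Y|\nabla v|$. Part (ii) of the lemma, applied to
  $v(\lambda\,\cdot)/\lambda$, gives $\Phi(\cB)\geq-\eps L$.

  Choose finitely many $y_j\in\ZZZ$ whose convex hull contains $Y$ in
  its interior, and positive weights $\alpha_j$ summing to one with
  $\sum_j\alpha_jy_j=0$. Let $\cM$ have these weights and the scenarios
  $R(z)y_j$, where $R(z)=1+\tau|z|^2$ and $\tau>0$ is small enough that
  they stay in $\ZZZ$. The mean of $\cM$ is zero. Since $R\geq1$,
  convexity and \eqref{gradient} give
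  $$
  \Phi(\cM)=2\tau\sum_j\alpha_j\nabla v(Ry_j)\cdot y_j
  \geq2\tau\sum_j\alpha_jv(y_j)\geq cL,
  $$
  where $c>0$ does not depend on $\eps,v,z,\xi$. So
  $(1-\delta)\cB+\delta\cM$ is a convex sampling when
  $\delta=\eps/c<1$. Its law at $z$ is within
  $\eps+(1-\lambda+\delta)\operatorname{diam}\ZZZ$ of $\mu_{\lambda z}$
  in $W_1$. Let $\eps\to0$ and then $\lambda\to1$.

  2) Let $\ZZZ=\RR^d$. Fix $N\geq1$ and apply Lemma \ref{lemAlmost} with
  $Q=\{|z|\leq N+1\}$. Let $\bar m$ be the affine mean of the $f_k$. Let
  $\chi$ be a smooth cutoff, equal to one near $Q$ and compactly
  supported where the $f_k$ are defined. Let $\cB$ have scenarios
  $g_k=\bar m+\chi(f_k-\bar m)$, and let $\Lambda\geq1$ bound all
  $|g_k-\bar m|$ and $|\partial^2_\xi g_k|$ on $\RR^d$.

  For fixed $z$, normalize $v$ so that $v\geq v(\bar m(z))=0$. Let $L$
  be the maximum of $|\nabla v|$ on the ball of radius $\Lambda$ about
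  $\bar m(z)$. Then $\Phi(\cB)\geq-\eps L$ if $z\in Q$, and
  $\Phi(\cB)\geq-\Lambda L$ otherwise.

  Put $c=1/(4d^{3/2})$ and $\psi(z)=((|z|^2-N^2)^+)^3$. This function
  is convex and $C^2$, with $\partial^2_\xi\psi\geq1$ outside $Q$. For
  $\delta\in(0,1)$, let $\cM$ give equal weights to the $2d$ scenarios
  $\bar m(z)\pm R(z)e_i$, where $e_i$ are the coordinate vectors and
  $$
  R(z)=2\sqrt d\,\Lambda+\frac{\eps|z|^2+\Lambda\psi(z)}{c\delta}.
  $$
  Their convex hull contains the ball of radius $R/\sqrt d$ about
  $\bar m(z)$. Convexity and \eqref{gradient}, with
  $\varrho=R/(2\sqrt d)$, give
  $$
  \Phi(\cM)\geq\frac{\partial_\xi^2R}{2dR}\sum_{i,\pm}v(\bar m\pm Re_i)
  \geq cL\,\partial_\xi^2R
  =\frac L\delta\,(2\eps+\Lambda\partial_\xi^2\psi).
  $$
  Thus $(1-\delta)\cB+\delta\cM$ is convex on all of $\RR^d$. For
  $|z|\leq N$, its law is within
  $$
  \eps+\delta(R(z)+\Lambda)
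  \leq\eps(1+N^2/c)+\delta(2\sqrt d+1)\Lambda
  $$
  of $\mu_z$. Let $\delta\to0$, then $\eps\to0$, and then $N\to\infty$.
\end{proof}

\section{Examples}\label{secExamples}

\subsection{Beliefs and diffusions}

\begin{theorem}\label{thmMartingale}
  The following hold for martingale dynamics.
  \begin{enumerate}
  \item[(a)] If $\ZZZ$ is bounded and $m(z)=z$, then $\cK$ is convexly
    samplable only if it is the identity.
  \item[(b)] Let $\sigma:\RR\to[0,\infty)$ be Lipschitz, and let $\cK_t$
    be the transition operator over time $t$ of
    $\mathrm dX=\sigma(X)\,\mathrm dB$. Then $\cK_t$ is convexly
    samplable for every $t>0$ if and only if $\sigma$ is convex.
  \end{enumerate}
\end{theorem}
\begin{proof}
  (a) By Theorem \ref{thmJoint}, the variance $V(z)$ of $\mu_z$ is
  convex. The only probability measure on $\overline\ZZZ$ whose mean is
  a given extreme point is the point mass. By compactness, $V(z)\to0$ as
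  $z$ approaches an extreme point. Write $z\in\ZZZ$ as a finite convex
  combination $\sum_i\lambda_ix_i$ of extreme points. Then
  $V(z)\leq\sum_i\lambda_iV((1-\eps)x_i+\eps z)$, which tends to zero
  with $\eps$.

  (b) Given Theorems \ref{thmJoint} and \ref{thmScalar}, the argument
  follows \cite{jp_sde}. Joint convexity makes $\EE|X_t^z-z|/\sqrt t$
  convex in $z$, and its limit as $t\to0$ is $\sqrt{2/\pi}\,\sigma(z)$.
  Conversely, let $v(x,s)$ be convex and Lipschitz. The function
  $\EE\,v(z+aB_h,s)$ is convex in $(z,a,s)$ and even in $a$, so it is
  nondecreasing in $a\geq0$. If $\sigma$ is convex, substituting
  $a=\sigma(z)$ leaves a convex Lipschitz function of $(z,s)$. The Euler
  scheme therefore preserves joint convexity, and so does its limit
  $\cK_t$.
\end{proof}

Part (a) covers Bayesian updating of a belief about a fixed parameter
with finitely many values. That update preserves convexity, and so do
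all the diffusions in (b), whether or not $\sigma$ is convex.

\subsection{A planar obstruction}

In the plane, a change in a density determines the flow of mass only up
to a circulation. Joint convexity allows a separate circulation for
each direction in which the state moves. A representation must choose
it linearly in the direction, and the next example makes this
impossible.

\begin{theorem}\label{thmPlane}
  Let $d\geq2$ and let $\ZZZ$ be bounded. There is a transition operator
  on $\ZZZ$ that preserves joint convexity but is not convexly
  samplable.
\end{theorem}
\begin{proof}
  1) Use polar coordinates $(r,\theta)$ for $x\in\RR^2$, and put
  $$
  e_r=(\cos\theta,\sin\theta),\quad e_\theta=(-\sin\theta,\cos\theta),
  \quad\gamma=(\cos2\theta,-\sin2\theta).
  $$
  Fix a nonnegative $h=h(r)\in C_c^\infty(0,1)$ with
  $\int h\,\mathrm dr=1$. The constants $C,C_0$ below depend only on
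  $h$. For $\tau\in(0,1]$, $y\in\RR^2$ and smooth $v$, define
  \begin{multline*}
    \cL v(y)=\frac1\pi\int_{|x|<1}\Big\{v
    +h\,(\gamma\cdot y)\,e_\theta\cdot\nabla v\\
    +\frac{h^2}{2}\Big(16(e_\theta\cdot y)^2D^2v[e_\theta]
    +\tau|y|^2\Delta v\Big)\Big\}\,\mathrm dx .
  \end{multline*}
  Integration by parts gives
  $\cL v(y)=\pi^{-1}\int_{|x|<1}v\,p_y\,\mathrm dx$, with
  $|p_y-1|\leq C|y|$ for $|y|\leq1$. Since $\cL1=1$, this is a Markov
  kernel with $1/2\leq p_y\leq2$ on a small disc $\{|y|<\eps\}$. For a
  unit vector $\xi=(\cos\alpha,\sin\alpha)$,
  \begin{equation}\label{second}
    \partial_\xi^2\cL v=\frac1\pi\int h^2
    \big(16(e_\theta\cdot\xi)^2D^2v[e_\theta]+\tau\Delta v\big)\,\mathrm dx .
  \end{equation}

  After an affine change of coordinates, $\ZZZ$ contains the closed unit
  ball. Put $y=\kappa(z_1,z_2)$, with $\kappa>0$ so small that
  $|y|<\eps$ on $\ZZZ$. Let $\mu_z$ be the law given by $\cL$ at $y$,
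  placed in the plane of the first two coordinates. It will be shown
  that this operator has the stated properties when $\tau$ is small and
  then $\eps$ is small.

  2) For smooth $w$, note that
  $\int h\,e_\theta\cdot\nabla w\,\mathrm dx=0$ and
  $\gamma\cdot\xi=\cos(2\theta+\alpha)$. Differentiating $\cL w$ and
  integrating the terms containing $h^2$ by parts once gives
  $$
  \partial_\xi\cL w(y)=\frac1\pi\int\nabla w\cdot(h\,j\,e_\theta+J)\,\mathrm dx .
  $$
  Here $J$ does not depend on $w$, $|J|\leq C_0\eps h$, and
  $$
  j=\cos(2\theta+\alpha)-\cos3\alpha
  =-2\sin(\theta+2\alpha)\sin(\theta-\alpha).
  $$
  The term $\cos3\alpha$ is the nonlinear circulation. It ensures that
  $j^2\leq4(e_\theta\cdot\xi)^2$. Put $V=(hje_\theta+J)/p_y$, and take
  $4C_0^2\eps^2\leq\tau$. For smooth convex $v$,
  $$
  p_yD^2v[V]\leq4h^2j^2D^2v[e_\theta]+4|J|^2\Delta v
  \leq h^2\big(16(e_\theta\cdot\xi)^2D^2v[e_\theta]+\tau\Delta v\big).
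  $$
  Now let $v(x,s)$ be smooth and jointly convex. By \eqref{second}, the
  second derivative of $(y,s)\mapsto\cL(v(\cdot,s))(y)$ in direction
  $(\xi,\zeta)$ is
  $$
  \partial_\xi^2\cL v+2\partial_\xi\cL\partial_\zeta v+\cL\partial_\zeta^2v
  \geq\frac1\pi\int_{|x|<1}D^2_{x,s}v[(V,\zeta)]\,p_y\,\mathrm dx\geq0 .
  $$
  Directions $(0,\zeta)$ are immediate, and mollification removes the
  smoothness assumption. So joint convexity is preserved.

  3) Suppose the operator is convexly samplable. Let $F$ consist of the
  first two coordinates of the representation from Theorem
  \ref{thmNecessary}, and let $DF$ be its $2\times2$ derivative with
  respect to $y$. Fix a probability density
  $\varphi\in C_c^\infty(\ZZZ)$ and write
  $\langle\,\cdot\,\rangle=\EE\int(\,\cdot\,)\varphi\,\mathrm dz$. Since
  $p_y\leq2$,
  \begin{equation}\label{small}
    \langle|F|^{-1}\rangle\leq4,\qquad
    \langle\mathbf 1_{|F|\leq\delta}\rangle\leq2\delta^2 .
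  \end{equation}

  Put $n=(-\sin\alpha,\cos\alpha)$, and let $k_\delta$ be a smooth
  probability density supported in $[-\delta,\delta]$. Take a convex
  Lipschitz $v$ with $D^2v(x)=k_\delta(n\cdot x)\,nn^\top$. As
  $|e_\theta\cdot\xi|=|n\cdot x|/r$, it follows from \eqref{adm} and
  \eqref{second} that
  $$
  \big\langle k_\delta(n\cdot F)\,(n^\top DF\,\xi)^2\big\rangle
  \leq C(\delta^2+\tau).
  $$
  Integrate over $\alpha$ on the circle. For $x\neq0$, the measure
  $k_\delta(n\cdot x)\,\mathrm d\alpha$ converges as $\delta\to0$ to
  masses $1/r$ at $\theta$ and $\theta+\pi$. With
  $S=e_\theta(F)^\top DF\,e_r(F)$, Fatou's lemma gives
  $\langle S^2/|F|\rangle\leq C\tau$. By \eqref{small} and the
  Cauchy--Schwarz inequality,
  \begin{equation}\label{shear}
    \langle|S|/|F|\rangle\leq C\sqrt\tau .
  \end{equation}

  Let $w(x)=\int_0^\theta\cos3t\,(\cos t,\sin t)\,\mathrm dt$. This is
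  periodic in $\theta$, and $Dw=r^{-1}\cos3\theta\;e_re_\theta^\top$. Put
  $w_\delta=\chi(r/\delta)w$, where $\chi:[0,\infty)\to[0,1]$ is a fixed
  smooth function equal to $0$ on $[0,1/2]$ and to $1$ on $[1,\infty)$.
  The chain rule gives
  $$
  \int\operatorname{div}_y(\cL w_\delta)\,\varphi\,\mathrm dz
  =\big\langle\operatorname{tr}(Dw_\delta(F)DF)\big\rangle
  \leq\langle|S|/|F|\rangle
  +\frac C\delta\big\langle|DF|\mathbf 1_{|F|\leq\delta}\big\rangle .
  $$
  By \eqref{small}, the last term is at most
  $C\langle|DF|^2\mathbf 1_{|F|\leq\delta}\rangle^{1/2}$, which tends to
  zero with $\delta$. On the other hand, $w_\delta=w$ near the support of
  $h$ for small $\delta$, and $\gamma\cdot e_r=\cos3\theta$. Hence
  $$
  \operatorname{div}_y(\cL w_\delta)
  \geq\frac1\pi\int\frac hr\cos^23\theta\,\mathrm dx-C\eps=1-C\eps .
  $$
  With \eqref{shear}, this gives $1\leq C(\eps+\sqrt\tau)$, which is
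  false for small $\tau$ and $\eps$.
\end{proof}

\subsection{A Gaussian ARCH model}

On $\ZZZ=\RR^3$, consider $Z_{t+1}=a(Z_t)^{1/2}W_{t+1}$ with standard
normal disturbances and
$$
a(z)=\operatorname{diag}(2z_1^2+z_3^2,\;2z_2^2+z_1^2,\;2z_3^2+z_2^2)-zz^\top .
$$
The form $q(z,u)=a(z)[u]$ is the extremal biquadratic form of Choi and
Lam \cite{choi}. To see that it is nonnegative, suppose by continuity
that no $z_i$ vanishes, and put $t_i=z_{i-1}^2/z_i^2$ with indices modulo
three. By the Cauchy--Schwarz inequality, it suffices that
$\sum_i1/(2+t_i)\leq1$. Since $t_1t_2t_3=1$, this reduces to
$t_1t_2+t_2t_3+t_3t_1\geq3$, the inequality of arithmetic and geometric
means.

\begin{theorem}\label{thmArch}
  Along every line in $\RR^3$, this model has the same transition laws
  as a model that is affine in the state. In particular, it preserves
  joint convexity. It is not convexly samplable.
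\end{theorem}
\begin{proof}
  Calder\'on \cite{calderon} proved that every nonnegative biquadratic
  form on $\RR^2\times\RR^n$ is a sum of squares of bilinear forms.
  Applied to $((s,t),u)\mapsto q(sz+t\xi,u)$, this gives rectangular
  matrices $A,B$ with $a(z+t\xi)=(A+tB)(A+tB)^\top$. So $\mu_{z+t\xi}$ is
  the law of $(A+tB)W'$ for a standard normal vector $W'$. Joint
  convexity follows, since it can be checked along lines.

  Next, suppose a matrix $L$ satisfies $(u^\top Lz)^2\leq q(z,u)$ for all
  $z,u$. The zeros $q(e_{i+1},e_i)=0$ give $L_{i,i+1}=0$. The zeros
  $q(s,s)=0$ for $s\in\{-1,1\}^3$ give $L_{ij}+L_{ji}=0$ for $i\neq j$.
  Thus $L$ is diagonal. At $z=(t,1,0)$ and $u=(1,t,0)$, the inequality
  reads $t^2(L_{11}+L_{22})^2\leq t^4$. Hence $L_{11}+L_{22}=0$, and
  cyclic symmetry gives $L=0$.

  If the model were convexly samplable, Theorem \ref{thmNecessary} would
  give an admissible $F$. For every probability density
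  $\varphi\in C_c^\infty(\RR^3)$, inequality \eqref{admQuad} yields
  $$
  \EE\int(u^\top DF\,\xi)^2\varphi\,\mathrm dz\leq q(\xi,u).
  $$
  The left side is a positive semidefinite quadratic form in the
  products $u_i\xi_j$, so it is a finite sum of squares of bilinear
  forms. Each of them vanishes by the previous paragraph. Thus $DF=0$,
  and $\mu_z$ is the same for almost every $z$. This is false.
\end{proof}

\section{Final thoughts}\label{secFinal}

Convexity of the sampled transition operators is a real restriction on
the model, beyond convexity of the true operator. Its source is that
the weights in \eqref{sampling} are fixed. For a model that fails the
conditions above, one must let the weights depend on the state or
change the state variable. Bayesian updating, for instance, becomes
linear when the beliefs are left unnormalized.

Three points remain open for $d\geq2$. Theorem \ref{thmSufficient} does
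not cover unbounded state spaces other than $\RR^d$. Its proof gives no
bound on the number of scenarios. Finally, Theorems \ref{thmNecessary},
\ref{thmPlane} and \ref{thmArch} are proved for continuous scenarios,
and it is not decided here whether discontinuous ones enlarge the class
of limits. For $d=1$ they do not, by Theorems \ref{thmJoint} and
\ref{thmScalar}.

\end{document}
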